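# How Much Rigging Can a Benchmark Survive? Exact Thresholds When Every Developer Trains on It

Claude

*Autonomous unpublished manuscript*

**Abstract.** The robustness of a leaderboard is usually measured for one aggregation rule and one dishonest developer. We determine the limit over all rules when every developer may train on a fraction $\alpha$ of the tasks, each on a set of their own choice. We also let the maintainer *audit* models on private data. In the Thurstone model with $n$ models, the breakdown point of ordinal benchmarking is exactly $2-\sqrt2\approx58.6\%$, at every noise level. Below this fraction, $e^{\Theta(\sqrt{\log n})}$ audits are necessary and sufficient to find the best model. Above it, $\Omega(n)$ audits are necessary, as if there were no benchmark. Behind this constant is a distribution-free law. Suppose that clean tasks order well-separated models correctly with majority margin $\gamma$. Then the number of audits needed is $O(1)$ for $\alpha<\gamma$, $\Theta(\log n)$ for $\gamma<\alpha<2-2\sqrt{1-\gamma}$, and $\Theta(n)$ beyond. For noise-free benchmarks the breakdown point is $3/4$, and the number of audits equals the size of an optimal code for the Z-channel, up to a logarithmic factor.

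## 1 Introduction

A public benchmark is supposed to spare its users from evaluating every model themselves. Because it is public, developers can also train on it. Gordienko et al. (2026) model this *benchmark-specific training* as shift bribery and compute how many tasks one developer needs in order to reach first place. The answer depends strongly on the aggregation rule. On BIG-Bench Hard, a typical model needs 92% of the tasks under mean win rate and about half under the three other rules they study.

A benchmark designer who reads these numbers faces two further issues. The incentive to train applies to all developers at once. There may also be better defences than the familiar rules, including the private re-evaluation of a few models. **If every model may be trained on part of the benchmark, how large can that part be before no method can use the benchmark to find the best model?**

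One might expect the answer to be one half, the usual limit of robust statistics. One might also expect it to be one, since a little trusted data often compensates for a corrupted majority. The true threshold lies strictly between the two.

**Contributions.**

1. We find the exact threshold for benchmarks with a majority margin $\gamma$. Without audits it is $\gamma$, and pairwise majority attains it. With $o(n)$ audits it is $2-2\sqrt{1-\gamma}$, and a new elimination rule attains it with an optimal $O(\log n)$ audits (Theorems 4.1 and 4.2).

2. We show that in the Thurstone model the threshold for ordinal procedures is $2-\sqrt2$, independently of the noise level (Theorem 4.5).

3. For noise-free benchmarks, we determine the number of audits up to a logarithmic factor for all numbers of models, tasks and trained tasks. The threshold is $3/4$ (Theorem 4.6).

## 2 Related Work

**Benchmark manipulation.** The closest work is Gordienko et al. (2026), whose training model we extend to all developers. Like the literature on shift bribery (Faliszewski et al., 2021), it fixes the rule and a single beneficiary. Chen et al. (2026) study equilibria among competing developers. Fleisig et al. (2026) and Hays et al. (2026) study strategic voting and candidacy in arenas. Khosravi and Huo (2026) certify leaderboard claims against a total budget of corrupted records, and Yao et al. (2026) certify comparisons given bounds on score inflation. We ask when the best model can be found by any method.

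**Robust rank aggregation.** Datar et al. (2022) tolerate a minority of Byzantine voters, and Goibert et al. (2023) study the breakdown of consensus rankings. There the adversary corrupts voters. Benchmark-specific training is instead cellwise in the sense of Alqallaf et al. (2009), and one-sided. It may affect every task, but it can only raise scores.

**Learning with a little trusted data.** Our audits follow the semi-verified model of Charikar et al. (2017). Bai and Coester (2023) similarly combine dirty and clean comparisons for sorting. Repeatedly deleting the most suspicious point is the filtering idea of Diakonikolas et al. (2016). Our logarithmic lower bound is a form of unimodal search (Kiefer, 1953), and our noise-free algorithm uses the inference-dimension argument of Kane et al. (2017). To our knowledge, the thresholds with audits, the elimination rule and the connection to codes are new.

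## 3 Formalizing Simultaneous Manipulation

### 3.1 Training by Every Developer

Let $\mathcal A$ be a set of $n$ models and $\mathcal D$ a set of $m$ tasks. The models have distinct unknown abilities $\theta(A)\in\mathbb R$. Let $r(A)$ be the rank of $A$ by ability, so the *best model* has rank 1. We write $\mathsf P$ and $\mathsf E$ for probability and expectation over a uniformly random task $D$.

Let $\phi^0,\phi^T:\mathcal A\times\mathcal D\to[0,1]$ be the scores before and after training. Only $\phi^T$ is observed. Training has *budget* $\alpha\in(0,1)$ if $\phi^T\ge\phi^0$ and, for every model $A$, the set
$$S_A=\{D:\phi^T(A,D)>\phi^0(A,D)\}$$
has at most $\alpha m$ elements. We write $A<_DB$ if $B$ has the higher observed score on $D$, with ties broken in a fixed way. These orders form the *profile*.

The clean benchmark must carry some information about ability. We require this only for models whose ranks are far apart.

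**Definition 3.1.** Let $\gamma\in(0,\frac12]$ and $K\ge1$. Write $A\gg B$ if $A\ne B$ and $r(B)\ge K\,r(A)$. The benchmark is **$(\gamma,K)$-valid** if
$$\mathsf P\big(\phi^0(A,D)>\phi^0(B,D)\big)\ge\tfrac12+\gamma\qquad\text{whenever }A\gg B.$$

For $K=10$, the third-best model must beat the thirtieth on a clear majority of clean tasks. Nothing is assumed about its comparison with the twentieth. Tasks may be dependent, and the majority relation may have cycles.

### 3.2 Audits

An *audit* of $A$ reveals $\theta(A)$. It represents an expensive evaluation on private data. A *procedure* knows $\alpha,\gamma,K$, sees $\phi^T$, audits models adaptively and outputs a model. It is *ordinal* if it uses $\phi^T$ only through the profile. Choosing the leader under an aggregation rule is a procedure with no audits.

**Definition 3.2.** The **audit complexity** $Q=Q(n,m,\alpha,\gamma,K)$ is the least $q$ for which some randomized procedure with at most $q$ audits outputs the best model with probability at least $2/3$, on every $(\gamma,K)$-valid benchmark and under all training with budget $\alpha$.

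Auditing every model gives $Q\le n$. Thus $Q=\Omega(n)$ means that the benchmark saves at most a constant factor.

## 4 Robustness to Simultaneous Training

All proofs are in Appendix A.

### 4.1 Aggregation Without Audits

Mean win rate loses its advantage when many developers train. Suppose that all clean tasks order the models correctly. Let every model except the best train on the same $k$ tasks, passing the best model there and keeping their mutual order. The best model now has mean win rate $1-k(n-1)/(mn)$. The model of rank $r\ge2$ has at least $1-(r-1)/n$. So the best model falls by about $kn/m$ places, a constant fraction of the leaderboard at any positive budget.

Pairwise majority withstands every budget below $\gamma$, and no rule withstands a budget above it.

**Theorem 4.1.** Let $K\ge1$.

(a) If $\alpha<\gamma$, ranking by the number of pairwise majority wins puts the best model in the first $2K-1$ places. Hence $Q<2K$.

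(b) If $\alpha>\gamma$ and $m\ge2/(\alpha-\gamma)$, there is an observed score matrix under which each of the $n$ models could be the best. Hence every aggregation rule ranks the best model last on some instance. Moreover, $Q\ge\frac15\log_2n$ for large $n$.

### 4.2 The Exact Threshold

Define
$$\alpha^*(\gamma)=2-2\sqrt{1-\gamma},\qquad \delta=2\gamma-2\alpha+\tfrac12\alpha^2 .$$
Then $\alpha^*(\gamma)>\gamma$, and $\delta>0$ exactly when $\alpha<\alpha^*(\gamma)$.

**Theorem 4.2.**

(a) Let $K\ge1$ and $\alpha<\alpha^*(\gamma)$. For every $m$, a deterministic ordinal procedure finds the best model with $O(K^5\delta^{-4}\log n)$ audits.

(b) Let $K>1$ and $\alpha>\alpha^*(\gamma)$. There is $C=C(\alpha,\gamma)$ such that the following holds for $m\ge C\log n$ and every integer $\ell\ge1$. A procedure that, on every instance, outputs one of the $\ell$ best models with probability at least $2/3$ needs at least
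$$\tfrac23\big\lfloor(1-1/K)\,n/\ell\big\rfloor-1$$
audits.

For fixed $\alpha$, $\gamma$ and $K>1$, and for $m\ge C\log n$, Theorems 4.1 and 4.2 give three regimes.

| Training budget | Audit complexity |
|---|---|
| $\alpha<\gamma$ | $O(1)$ |
| $\gamma<\alpha<2-2\sqrt{1-\gamma}$ | $\Theta(\log n)$ |
| $\alpha>2-2\sqrt{1-\gamma}$ | $\Theta(n)$ |

Auditing $O(n/\ell)$ random models finds one of the $\ell$ best without any benchmark. In the last regime, the benchmark therefore fails even at identifying a nearly best model.

The procedure in part (a) has two components. In both, $K\ge2$ is an integer and $\delta>0$.

The first uses a good model $J$ as an anchor. For a set $X$ of remaining models, define the *capped depth* of $A\in X$ by
$$\rho_X(A)=\mathsf E\min\{d_D(A),\alpha\},\qquad d_D(A)=\frac{|\{B\in X:A<_DB<_DJ\}|}{|X|}.$$
Given a number $R$, *anchored elimination* starts from
$$X=\{B\ne J:\mathsf P(B<_DJ)\le\alpha+\tfrac12-\gamma\}.$$
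While $|X|>2KR/\delta$, it deletes a model of largest capped depth and recomputes the depths. It uses no audits.

**Lemma 4.3.** If $r(J)\le R$, the output of anchored elimination contains every model $A\gg J$.

The second component finds a better anchor among the survivors.

**Lemma 4.4.** For every nonempty $X\subseteq\mathcal A$ and $c\in(0,1]$, the profile determines a set $N\subseteq X$ of size at most $65/(c\delta)^2$ with the following property. For every $T\subseteq X$ with $|T|\ge c|X|$, some $A\in N$ satisfies $r(A)<K\max_{B\in T}r(B)$.

Alternating the two steps halves the bound on the anchor's rank at a cost independent of $n$. We obtain $N$ by exhaustive search. Replacing it with a random sample gives a polynomial-time procedure that fails with probability at most $\varepsilon$ and uses
$$O\big(K^3\delta^{-1}\log n\cdot\log(K\varepsilon^{-1}\log n)\big)$$
audits.

### 4.3 The Thurstone Model

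Theorem 4.2(b) chooses the clean benchmark adversarially. The obstruction also occurs in the standard statistical model of Thurstone (1927). Let
$$\phi^0(A,D)=f_D\big(\theta(A)+\sigma\xi(A,D)\big),$$
where all $\theta(A)$ and $\xi(A,D)$ are independent standard normal variables. The task scales $f_D:\mathbb R\to(0,1)$ are arbitrary strictly increasing functions. An *attack* sees all these quantities and chooses training with budget $\alpha$.

**Theorem 4.5.** Fix $\sigma>0$ and $\alpha\in(0,1)$. There is a constant $C$ such that the following holds for large $n$ and $m\ge C\log n$.

(a) If $\alpha<2-\sqrt2$, a randomized polynomial-time ordinal procedure finds the best model with probability $1-o(1)$ under every attack, using at most $e^{C\sqrt{\log n}}$ audits. Under some attack, every procedure with success probability at least $2/3$ needs $e^{\sqrt{\log n}/C}$ audits.

(b) If $\alpha>2-\sqrt2$, then under some attack every ordinal procedure with success probability at least $2/3$ needs $n/C$ audits. In this attack, the models trained on a task move above all untrained ones.

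The attack explains the constant. Each member of a crowd of mediocre models jumps to the top on a random fraction $1-p$ of the tasks. The best model is made to look like one more member of this crowd. Its scores cannot be lowered, so everything placed above it is trained instead. This costs at most $p$ for a model outside the crowd and about $1-p+p^2/2$ for one inside. The two costs agree at $p=2-\sqrt2$. Part (a) shows that no cheaper attack has the same effect.

### 4.4 Noise-Free Benchmarks

The most favourable case is $\gamma=\frac12$ and $K=1$, where every clean task orders all models correctly. Let $Z(m,t)$ be the largest size of a family of subsets of $\mathcal D$ in which any two members satisfy
$$\max\{|R\setminus R'|,\,|R'\setminus R|\}\ge t.$$
These families are the codes that correct $t-1$ errors on the Z-channel.

**Theorem 4.6.** Let $\gamma=\frac12$, $K=1$, $t=m-\lfloor\alpha m\rfloor$ and $Z=Z(m,t)$. For all $n$, $m$ and $\alpha$,
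$$\tfrac23\min\{n,Z-1\}-1\;\le\;Q\;\le\;O\big(Z\log(2+n/Z)\big).$$
For fixed $\alpha$ and $m\ge C(\alpha)\log n$, we have $Q=\Theta(\log n)$ if $\frac12<\alpha<\frac34$, and $Q=\Theta(n)$ if $\alpha>\frac34$.

Polyanskii and Zhang (2021) show that the largest codes correcting a fraction $\frac14+\varepsilon$ of errors have size $\Theta(\varepsilon^{-3/2})$. Their result therefore describes how the audit complexity grows as $\alpha$ approaches $\frac34$.

## 5 Discussion

Resistance to one developer and resistance to many favour different rules. Mean win rate performs best in the experiments of Gordienko et al. (2026), but under widespread training it can bury the best model at any positive budget. Pairwise majority has the optimal threshold among aggregation rules. Beyond that threshold, re-evaluating the top of a fixed leaderboard gives no worst-case guarantee, whereas adaptive audits succeed up to $2-2\sqrt{1-\gamma}$.

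Our lower bounds use coordinated training. They limit what a maintainer can guarantee and do not predict the behaviour of competing developers. We assume exact audits and that training never lowers a score. The constants in the upper bounds are large. Theorem 4.5(b) concerns ordinal procedures, and known task scales may allow more. All other lower bounds hold for cardinal procedures too. We leave open the behaviour exactly at the thresholds, and the threshold for $K=1$ and $\gamma<\frac12$.

## Appendix A: Proofs

### A.1 Preliminaries

Put $\eta=\frac12-\gamma$ and $\kappa=\alpha+\eta$, so that $\delta=1-2\kappa+\alpha^2/2$.

If $D\notin S_B$ and $\phi^0(B,D)<\phi^0(A,D)$, then $B<_DA$. Hence $A\gg B$ implies
$$\mathsf P(A<_DB,\ D\notin S_B)\le\eta\qquad\text{and}\qquad\mathsf P(A<_DB)\le\kappa.\tag{1}$$

Call $B$ a *record* on $D$ if $B<_DA$ for every better model $A$.

**Lemma A.1.** Fix the abilities and distinct positive observed scores on a task. There are clean scores on this task that are ordered by ability, do not exceed the observed scores, and equal them for every record.

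*Proof.* For each $B$, let $B'$ have the lowest observed score among the models of rank at most $r(B)$. Set $\phi^0(B,D)=\phi^T(B',D)-\varepsilon\,(r(B)-r(B'))$. For small $\varepsilon>0$, these scores are positive and strictly decreasing in rank. They do not exceed the observed scores, and $B'=B$ for every record. ∎

**Lemma A.2.** Suppose that $c$ instances present the same input to a procedure. Let $H_1,\dots,H_c$ be disjoint sets of models, and suppose that the abilities in instance $i$ differ from a common baseline only on $H_i$. With $q$ audits, the procedure outputs a member of $H_i$ on instance $i$ with probability at most $(q+1)/c$, on average over $i$.

*Proof.* Fix the random bits and answer the audits from the baseline. The audits and the output meet at most $q+1$ of the sets. For every other $i$, the run on instance $i$ is identical, and its output lies outside $H_i$. ∎

### A.2 Proof of Theorem 4.1

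(a) Here $\kappa<\frac12$. By (1), the best model beats all but at most $K-1$ of its competitors by a strict majority. Among any $s$ models, one fails to beat at least $(s-1)/2$ others. So at most $2K-1$ models have at least as many majority wins as the best one.

(b) Number the models $0,\dots,n-1$. Let the observed scores be positive, increasing in the index on $\lfloor m/2\rfloor$ tasks and decreasing on the others.

We claim that this matrix is compatible with any distinct abilities that increase up to some index $h$ and decrease afterwards. On $\lfloor\eta m\rfloor$ tasks of each kind, set $\phi^0=\phi^T$. On the remaining tasks, use Lemma A.1. Each pair is then misordered on $\lfloor\eta m\rfloor$ clean tasks, so the benchmark is $(\gamma,1)$-valid and hence $(\gamma,K)$-valid. Models $x\le h$ are records on increasing tasks, and models $x\ge h$ are records on decreasing tasks. Each model is therefore trained on at most
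$$\lceil m/2\rceil-\lfloor\eta m\rfloor\le\gamma m+2\le\alpha m$$
tasks. This proves the claim, and $h$ is arbitrary.

For the bound on $Q$, write the indices with $d=\lceil\log_2n\rceil$ bits. Let $\lambda(x)$ be the length of the common prefix of $x$ and $h$, and put
$$\theta(x)=\lambda(x)+\begin{cases}(x+1)/(n+1),&x<h,\\(n-x)/(n+1),&x\ge h.\end{cases}$$
These abilities are distinct and have the required shape. The pair $(x,\lambda(x))$ determines on which side of $h$ the index $x$ lies, and hence determines $\theta(x)$.

Consider a deterministic procedure with $q$ audits. Its run is determined by the sequence of running maxima of $\lambda$. Indeed, a value of $\lambda$ that does not exceed the previous maximum can be computed from the prefix of $h$ already known. There are thus at most $\binom{d+q}{q}$ runs. For $q\le d/5$, this is at most $(6e)^{d/5}=o(n)$. The success probability for uniform $h$ is then $o(1)$. Averaging over random bits extends this to randomized procedures. ∎

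### A.3 Proof of Lemma 4.3

By (1), the initial set contains every $A\gg J$. Consider a step with $s=|X|>2KR/\delta$. Put $p_B=\mathsf P(B<_DJ)$, and let $p\le\kappa$ be the average of $p_B$ over $X$.

*Models $A\gg J$ have small capped depth.* Fix such an $A\in X$. Let $F$ be the event $\phi^0(J,D)<\phi^0(A,D)$, so that $\mathsf P(F^c)\le\eta$.

Suppose that $J\gg B$. With probability at least $1-\kappa$, we have both $D\notin S_B$ and $\phi^0(B,D)<\phi^0(J,D)$. On such a task $B<_DJ$. If $F$ also holds, then $B<_DA$. Such a task therefore lies in neither of the disjoint events $\{J<_DB\}$ and $F\cap\{A<_DB<_DJ\}$. This gives
$$1-p_B+\mathsf P\big(F\cap\{A<_DB<_DJ\}\big)\le\kappa.$$
Fewer than $KR$ models $B$ fail to satisfy $J\gg B$. For those in $X$, the left side is at most 1. Averaging over $B\in X$ yields
$$1-p+\mathsf E[\mathbf 1_F\,d_D(A)]\le\kappa+KR/s.$$
Since $\min\{d_D(A),\alpha\}\le\mathbf 1_F\,d_D(A)+\alpha\mathbf 1_{F^c}$, we obtain
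$$\rho_X(A)\le\kappa-1+p+\alpha\eta+KR/s.\tag{2}$$

*Some model has large capped depth.* Suppose that $b_D$ members of $X$ lie below $J$ on task $D$. Their depths are $0,1/s,\dots,(b_D-1)/s$. Hence
$$\sum_{B\in X}\min\{d_D(B),\alpha\}\ \ge\ \alpha b_D-\sum_{i\ge0}(\alpha-i/s)_+\ \ge\ \alpha b_D-\frac{s\alpha^2}{2}-1.$$
As $\mathsf E\,b_D=ps$, it follows that
$$\max_{B\in X}\rho_X(B)\ge\alpha p-\alpha^2/2-1/s.\tag{3}$$

Using $p\le\kappa$ and $\kappa-\eta=\alpha$, the right side of (3) exceeds that of (2) by
$$1-\kappa-(1-\alpha)p-\alpha\eta-\frac{\alpha^2}2-\frac{KR+1}{s}\ \ge\ \delta-\frac{KR+1}{s}\ >\ 0.$$
So $A$ is not deleted. ∎

### A.4 Proof of Lemma 4.4

Throughout, $T$ ranges over the subsets of $X$ of size at least $c|X|$. Define
$$w_{T,D}(A)=\frac{|\{B\in T:B\le_DA\}|}{|T|},\qquad v_T(A)=\mathsf E\min\{w_{T,D}(A),1-\alpha\},$$
and put $\tau=\eta+\alpha(1-\alpha)$.

Suppose that $r(A)\ge K\max_{B\in T}r(B)$. Then $B\gg A$ for all $B\in T$. By (1), the tasks outside $S_A$ contribute at most $\eta$ to $v_T(A)$. The tasks in $S_A$ contribute at most $\alpha(1-\alpha)$. So $v_T(A)\le\tau$. It thus suffices to find $N$ with
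$$\max_{A\in N}v_T(A)>\tau\quad\text{for every }T.\tag{4}$$
This condition depends only on the profile.

On each task, the values of $w_{T,D}$ on $T$ are $1/|T|,2/|T|,\dots,1$. The average of $v_T$ over $T$ is therefore at least
$$\int_0^1\min\{u,1-\alpha\}\,du=\frac{(1-\alpha)^2}2+\alpha(1-\alpha)=\tau+\frac\delta2+\frac{\alpha^2}4.$$
Consequently, $\psi_T=(v_T-\tau)_+$ has average $\bar\psi_T\ge c\delta/2$ over $X$.

Draw $A_1,\dots,A_s$ independently and uniformly from $X$, and let $\epsilon_1,\dots,\epsilon_s$ be independent uniform signs. We apply symmetrization, and then contraction for the 1-Lipschitz map $x\mapsto(x-\tau)_+$ (Shalev-Shwartz and Ben-David, 2014, Lemmas 26.2 and 26.9):
$$\mathbb E\max_T\Big(\bar\psi_T-\frac1s\sum_i\psi_T(A_i)\Big)\le\frac2s\,\mathbb E\max_T\sum_i\epsilon_i\psi_T(A_i)\le\frac2s\,\mathbb E\max_T\sum_i\epsilon_iv_T(A_i).\tag{5}$$

Fix the sample and a task $D$, and list the sample from top to bottom in $<_D$. For every $T$, the function $\min\{w_{T,D},1-\alpha\}$ is nonincreasing along this list and takes values in $[0,1]$. Its signed sum is therefore at most the largest partial sum of the signs, including the empty sum. By Doob's inequality, this maximum has expectation at most $2\sqrt s$. Averaging over $D$ bounds (5) by $4/\sqrt s$.

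Take $s=\lfloor65/(c\delta)^2\rfloor$. Since $c\delta\le1$, we have $4/\sqrt s<c\delta/2$. Some sample therefore has $\sum_i\psi_T(A_i)>0$ for every $T$, which is (4). ∎

### A.5 Proof of Theorem 4.2(a)

Increasing $K$ preserves validity, so assume that $K\ge2$ is an integer. If $n\le K$, audit every model. Otherwise, audit any $K$ models. At all times, let $J$ be the $K$-th best audited model. Its rank never increases and is at least $K$.

Put $L=\lceil\log_2n\rceil$ and $c=\delta/(8K^2)$. Run one round for each $u=2K\cdot2^L,\ 2K\cdot2^{L-1},\dots,2K$. A round repeats the following two steps $K$ times.

1. Run anchored elimination with $J$ and $R=2Ku$. Let $X$ be the set of unaudited survivors.
2. If $X$ is nonempty, audit the set $N$ given by Lemma 4.4 for $X$ and $c$.

We claim that a round which starts with $r(J)\le2Ku$ ends with $r(J)\le Ku$.

Suppose not. Then $r(J)>Ku$ throughout the round, so at all times fewer than $K$ audited models have rank at most $Ku$. In a given repetition, let $T$ be the set of unaudited models of rank at most $u$. Each $B\in T$ satisfies $B\gg J$, so $T\subseteq X$ by Lemma 4.3. Since $|X|\le4K^2u/\delta$,
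$$|T|\ge u-K\ge u/2\ge c|X|.$$
By Lemma 4.4, this repetition audits a new model of rank less than $Ku$. After $K$ repetitions there are $K$ such models, a contradiction.

The first round starts with $r(J)\le n\le2Ku$. By induction, the last round ends with $K\le r(J)\le2K^2$. The best model $A$ then satisfies $A\gg J$. A final elimination with $R=2K^2$ leaves at most $4K^3/\delta$ models, and $A$ is among them. Audit them all and output the best. The total number of audits is at most
$$K+(L+1)K\cdot\frac{65}{(c\delta)^2}+\frac{4K^3}{\delta}=O(K^5\delta^{-4}\log n).$$

For the polynomial-time version, let $N$ consist of $\lceil c^{-1}\ln(K(L+1)/\varepsilon)\rceil$ uniform samples from $X$. Whenever $T\subseteq X$ and $|T|\ge c|X|$, the sample misses $T$ with probability at most $\varepsilon/(K(L+1))$. A member of $T$ is a new model of rank less than $Ku$, so a union bound over the repetitions completes the proof. ∎

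### A.6 Proof of Theorem 4.2(b)

Put $a=\alpha^*(\gamma)$ and $p=a+\eta$. Then $\gamma\le a\le p<1$ and
$$1-p+a^2/2=p.\tag{6}$$

*Abilities.* Let $c=\lfloor(1-1/K)n/\ell\rfloor$, which we may assume is positive. Form $c$ *groups* of $\ell$ models. The remaining models, at least $n/K$ of them, form the *field*. In the baseline, every member of the field is better than every member of a group.

For each group $H$, instance $H$ adds a large constant to the abilities in $H$, making its members the $\ell$ best models. The members of all other groups then have rank greater than $n/K$. No two of them are related by $\gg$.

*Observed scores.* On each task we assign a *level* to every group and to the field. A model's score is its level plus a sufficiently small offset that increases with baseline ability. We use the same offsets for clean scores. Pairs within one group or within the field are then always ordered correctly.

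The field has observed level $p$. The observed levels of the groups are uniform on $(0,1)$, independently across groups and tasks. These scores do not depend on $H$.

*Clean scores in instance $H$.* Consider a task on which $H$ has level $h$. The group $H$ is not trained.

If $\eta\le h<p$, the field is trained, and its clean level is immediately below $h$. Put $z=h$ in this case. Otherwise the field is not trained, and we put $z=p$.

Let $G\ne H$ be a group with observed level $b$. By (6),
$$\Pr(b>z)=1-p+a^2/2=p.$$
The event $\{b>h\ge\eta\}$ is contained in $\{b>z\}$ and has probability $(1-\eta)^2/2\ge\gamma$. Since $\gamma\le a\le p$, we can fix an event $U$, depending only on $(h,b)$, such that
$$U\subseteq\{b>z\},\qquad\Pr(U)=a,\qquad\Pr(U\cap\{b>h\})\ge\gamma.$$
On $U$, the group $G$ is trained and has clean level 0. Otherwise it is not trained.

*Verification.* Each model is trained on a given task with probability at most $a$. Three kinds of clean comparison remain to be checked.

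- $H$ loses to the field only if $h<\eta$, which has probability $\eta$.
- The field loses to $G$ only on $\{b>z\}\setminus U$, which has probability $p-a=\eta$.
- $H$ loses to $G$ only on $\{b>h\}\setminus U$, which has probability at most $\frac12-\gamma=\eta$.

If $\gamma=\frac12$, these three events have probability zero. If $\gamma<\frac12$, run the construction with a slightly larger $\gamma'$ that still satisfies $\alpha^*(\gamma')<\alpha$. In both cases, every event of positive probability has constant slack against its required bound.

There are $O(n^2)$ events in total, and the tasks are independent. By Hoeffding's inequality, for $m\ge C\log n$ some realization makes all $c$ instances valid and within budget. Lemma A.2 now gives $(q+1)/c\ge2/3$. ∎

### A.7 Proof of Theorem 4.5

Let $g$ be the standard normal density and $\bar\Phi$ its upper tail. We use the standard bounds
$$x\le-(\log\bar\Phi)'(x)\le1+\max\{x,0\}.\tag{7}$$
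Let $M=\max_A\theta(A)$ and $\Lambda=\log n$. With probability $1-o(1)$, we have $\sqrt{\log n}\le M\le2\sqrt{\log n}$ and
$$\frac{r(A)}{\Lambda n}\le\bar\Phi(\theta(A))\le\frac{\Lambda\,r(A)}{n}\quad\text{for all }A.\tag{8}$$
Indeed, the middle term is the $r(A)$-th smallest of $n$ independent uniform variables. At rank $r$, the left inequality fails with probability at most $\binom nr(r/(\Lambda n))^r\le(e/\Lambda)^r$. By the Chernoff bound, the right one fails with probability at most $e^{-\Lambda r/8}$. Both bounds sum to $o(1)$.

**Upper bound in (a).** Since $\alpha^*(\frac12)=2-\sqrt2$, we can choose $\gamma<\frac12$ with $\alpha<\alpha^*(\gamma)$. Choose a constant $\Delta$ with $\bar\Phi(\Delta/(\sigma\sqrt2))<\frac12-\gamma$. By Hoeffding's inequality, with probability $1-o(1)$ every pair with ability gap at least $\Delta$ is ordered correctly on at least $(\frac12+\gamma)m$ clean tasks.

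Put $K=\lceil\Lambda^2\exp(\Delta(1+2\sqrt{\log n}))\rceil$. If $r(B)\ge Kr(A)$, then (7) and (8) give
$$\big(\theta(A)-\theta(B)\big)\big(1+2\sqrt{\log n}\big)\ \ge\ \log\frac{\bar\Phi(\theta(B))}{\bar\Phi(\theta(A))}\ \ge\ \log\frac K{\Lambda^2}.$$
So the gap is at least $\Delta$, and the benchmark is $(\gamma,K)$-valid with $K=e^{O(\sqrt{\log n})}$. Apply the polynomial-time procedure of Section A.5 with $\varepsilon=1/n$.

In each of the two attacks below, once the abilities are fixed, a model is trained independently across tasks with probability bounded away from $\alpha$ from below. By Hoeffding's inequality, all budgets hold with probability $1-o(1)$. If a budget fails, the attack does nothing. This changes success probabilities by $o(1)$, so we ignore it.

**Lower bound in (a).** Choose $\varepsilon>0$ so that $N(0,\sigma^2)$ and $N(\varepsilon,\sigma^2)$ have total variation distance at most $\alpha/2$. Let $\mathcal C=\{A:\theta(A)\ge M-\varepsilon\}$. By (7) and (8),
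$$\bar\Phi(M-\varepsilon)\ge e^{\varepsilon(M-\varepsilon)}/(\Lambda n).$$
By (8) again, $\mathcal C$ contains every model of rank at most $e^{\varepsilon(M-\varepsilon)}/\Lambda^2$. Thus $|\mathcal C|\ge e^{\Omega(\sqrt{\log n})}$ with probability $1-o(1)$.

Independently for each $A\in\mathcal C$ and each task, couple $y=\theta(A)+\sigma\xi(A,D)$ maximally with a variable $y'\sim N(M,\sigma^2)$. Set $\phi^T(A,D)=f_D(y')$. The two variables differ with probability at most $\alpha/2$. When they differ, $y\le(\theta(A)+M)/2\le y'$, because the densities cross only at the midpoint. So scores only increase.

Condition on $\mathcal C$, the set of its abilities, the abilities of all other models and the observed scores. The assignment of abilities within $\mathcal C$ is still uniform. A procedure with $q$ audits therefore succeeds with conditional probability at most $(q+1)/|\mathcal C|$.

**Part (b).** Put $p=2-\sqrt2$ and $I=[0,\varepsilon]$ for a small constant $\varepsilon>0$. Let $H$ be the best model. Obtain $\theta'$ from $\theta$ by replacing $\theta(H)$ with an independent standard normal variable conditioned to lie in $I$. The *crowd* is $\mathcal C=\{A:\theta'(A)\in I\}$. It contains $H$ and has size $\Omega(n)$ with probability $1-o(1)$.

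On each task, *flag* each member of the crowd independently with probability $1-p$. The attack produces the following order. Flagged models are above unflagged ones, and each part is sorted by $\theta'(A)+\sigma\xi(A,D)$.

*The order can be produced by training.* Assume $M>\varepsilon$, which holds with probability $1-o(1)$. Train the flagged models and the models that are to be ranked above $H$. They form a top segment of the required order. Give them scores in that order, above all clean scores.

The untrained models are already in the required order. For those other than $H$, this holds because $\theta'=\theta$. If $H$ is untrained, it is the highest untrained model under $\theta'$. It remains so under $\theta$, because $\theta(H)>\theta'(H)$.

*The budget suffices.* Condition on $\theta$ and $\theta'$. The model $H$ is trained with probability $1-p<p$. A model outside the crowd is trained only if $H$ is unflagged, which has probability $p$. Any other member of the crowd is trained with probability at most
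$$1-p+p^2\,\bar\Phi\big(-\varepsilon/(\sigma\sqrt2)\big).$$
As $\varepsilon\to0$, this tends to $1-p+p^2/2=p<\alpha$.

*The best model is hidden.* For $M>\varepsilon$, the joint density of $(H,M,\theta')$ at $H=A$ is proportional to
$$g(M)\,\mathbf 1\{\theta'(A)\in I\}\prod_{B\in\mathcal A}g(\theta'(B))\,\mathbf 1\{\theta'(B)<M\}.$$
This is the same for all $A\in\mathcal C$. So $H$ is uniform on $\mathcal C$ given $M$, $\theta'$, $\xi$ and the flags. These variables determine the profile, and $\theta$ differs from $\theta'$ only at $H$. By Lemma A.2, an ordinal procedure with $q$ audits succeeds with probability $O((q+1)/n)+o(1)$. ∎

### A.8 Proof of Theorem 4.6

**Lower bound.** Sort an optimal code $R_0,\dots,R_{Z-1}$ by nondecreasing size. Then $|R_j\setminus R_i|\ge t$ for $i<j$. In particular, $|R_j|\ge t$ for $j\ge1$.

Let $s=\min\{n,Z-1\}$. Take models $A_1,\dots,A_s$ of increasing baseline ability, and make all other models worse. On task $D$, the observed order from the bottom consists of:

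1. the other models, in their true order;
2. the models $A_j$ with $D\in R_j$, by increasing $j$;
3. the remaining models $A_j$.

Instance $i$ raises the ability of $A_i$ above all others. In this instance, $A_j$ is a record on $R_j$ if $j<i$, and on $R_j\setminus R_i$ if $j>i$. All remaining models, including $A_i$, are records on every task. By Lemma A.1, each instance is noise-free and trains every model on at most $m-t$ tasks. Lemma A.2 gives $Q\ge2s/3-1$.

**Upper bound.** For a set $Y$ of models and $B\in Y$, let $R_B^Y$ be the set of tasks on which $B$ is below all better members of $Y$. Say that $Y$ *refutes* $A\notin Y$ if, for some $B\in Y$,
$$|\{D\in R_B^Y:B<_DA\}|<t.$$
This can be checked after auditing $Y$. If $A$ is better than $B$, the displayed set contains every task outside $S_B$, and there are at least $t$ of these. So the best model is never refuted.

We claim that in any set $W$, at most $Z$ members $A$ are not refuted by $W\setminus\{A\}$. Take two such members $A$ and $B$, with $B$ better. At least $t$ tasks in $R_B^{W\setminus\{A\}}=R_B^W$ have $B<_DA$, and none of them belongs to $R_A^W$. Hence the sets $R_A^W$ of these members form a code, which proves the claim.

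Start with $X=\mathcal A$. While $|X|>2Z$, audit a uniformly random $2Z$-subset $Y$ of $X$. Then remove $Y$ and every model it refutes from $X$. By the claim and symmetry, a random member of $X\setminus Y$ survives with probability at most $Z/(2Z+1)$. Each round thus at least halves $|X|$ in expectation. By Markov's inequality, the loop ends within $O(\log(2+n/Z))$ rounds with probability at least $2/3$. If it does not, stop. If it does, audit the rest of $X$ and output the best audited model.

**The threshold.** Let $\alpha=\frac34-\varepsilon$ with $\varepsilon>0$, so that $t\ge(\frac14+\varepsilon)m$. We use the counting argument of Plotkin (1960), as in Polyanskii and Zhang (2021). Split a code into at most $1+1/\varepsilon$ classes, within which sizes differ by at most $\varepsilon m$. Two members of one class satisfy
$$|R\triangle R'|\ge2t-\varepsilon m\ge(\tfrac12+\varepsilon)m.$$
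In a class of size $s$, each task separates at most $s^2/4$ pairs. Hence $\binom s2(\frac12+\varepsilon)\le s^2/4$, which gives $s\le1+1/(2\varepsilon)$. So $Z=O(\varepsilon^{-2})$ and $Q=O(\log n)$. For $\alpha>\frac12$, Theorem 4.1(b) gives the matching lower bound.

Finally, let $\alpha>\frac34$. For large $m$, the ratio $t/m$ is bounded away from $\frac14$ from below. Two uniformly random subsets of $\mathcal D$ satisfy $\mathbb E|R\setminus R'|=m/4$. By Hoeffding's inequality, $n+1$ random subsets form a code with positive probability once $m\ge C\log n$. Then $Z\ge n+1$ and $Q\ge2n/3-1$. ∎
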